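# Local Curvature, Noise Tails, and Optimal Expected Convergence Rates for SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

If a convex objective has curvature $h\in(0,1]$ in a region around its minimizers, then Stochastic Gradient Descent (SGD) has mean squared error $O(t^{-h/(2-h)})$, provided that it never leaves the region. We determine what happens without this proviso. For $h<1$ the rate survives exactly when the gradient noise at the optimum has tails $O(x^{-(2-h)/(1-h)})$. For $h=1$ it survives exactly when the noise has an exponential moment. For every tail index $p>2$ we find the best exponents that any step size sequence can guarantee, with and without averaging, and we show that knowing the horizon can improve them. We also obtain the sharp tail index for mean-square efficiency of Polyak–Ruppert averaging under local strong convexity.

## 1 Introduction

Consider the problem
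$$\min_{w\in\mathbb R^d}\{F(w)=\mathbb E[f(w;\xi)]\}.$$
SGD (Robbins & Monro, 1951) starts at a fixed $w_0$, draws independent copies $\xi_t$ of $\xi$, and iterates
$$w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t).$$
The step sizes $\eta_t>0$ are deterministic throughout. Let $D(w)$ be the distance from $w$ to the set $\mathcal W^*$ of minimizers, and put
$$y_t=\mathbb E[D(w_t)^2],\qquad e_t=\mathbb E[F(w_t)-F_{\min}],\qquad A_t=\frac1t\sum_{i=t+1}^{2t}e_i .$$

Van Dijk et al. (2019) grade convex objectives by a *curvature* $h$ over a set $\mathcal B$. Near $\mathcal W^*$, curvature $h$ means that $F-F_{\min}$ grows at least like $D^{2/h}$. With step sizes of order $t^{-1/(2-h)}$ they obtain
$$y_t=O(t^{-h/(2-h)}),\qquad A_t=O(t^{-1/(2-h)}).\tag{1}$$
Their Assumption 5 requires the iterates to stay in $\mathcal B$. This is harmless if $\mathcal B=\mathbb R^d$. However, objectives of linear growth, such as the Huber and logistic losses, have curvature only locally, and unbounded noise can take SGD out of any bounded region in one step. We therefore ask: **which rates does local curvature give when SGD is free to leave the curved region?**

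Earlier mean-square bounds for such objectives treat $h=1$ under sufficient conditions such as bounded gradients (Bach, 2014), exponential moments (Gadat & Panloup, 2017), or ten or more moments (Godichon-Baggioni, 2016). We know of no matching necessary condition. Supplement E gives a closer comparison.

The following assumptions are in force throughout.

**Assumption 1 (smooth and convex).** Every $f(\cdot;\xi)$ is convex and $L$-smooth, and $\mathbb E[\nabla f(w;\xi)]=\nabla F(w)$.

**Assumption 2 (finite variance at the optimum).** There is a $w_*\in\mathcal W^*$, and $\zeta=\nabla f(w_*;\xi)$ satisfies $N=\mathbb E\|\zeta\|^2<\infty$.

**Assumption 3 (local curvature $h$).** For some $h\in(0,1]$ and $\mu>0$, we have $F(w)-F_{\min}\ge\mu D(w)^{2/h}$ whenever $D(w)\le1$.

By convexity, replacing the radius $1$ by another radius only changes $\mu$. For $p>2$ we say that the noise has *$p$-tails* if, for some $\sigma$,
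$$\Pr(\|\zeta\|>x)\le(\sigma/x)^p\quad\text{for all }x>0 .$$
A finite $p$-th moment suffices. Our answer involves the exponents
$$\beta_1=\frac h{2-h},\quad \beta_2=\frac{(p-1)(p-2)}p,\quad \beta_3=\frac{h(p-2)}{p-2+h},\quad \alpha=\min\Big\{\frac1{2-h},\,1-\frac1p\Big\}.$$

**Contributions and Outline.**

1- We bound the part of the error that lies outside the curved region, for arbitrary small step sizes and in any dimension (Theorem 1, Sec. 3). This bound replaces the bounded-iterates assumption.

2- We find the optimal exponents under $p$-tails (Theorems 2, 3 and 5, Secs. 4 and 5). In the table, an entry $\gamma$ stands for the rate $t^{-\gamma}$, up to an arbitrarily small loss in the exponent.

| Output | Squared distance | $A_t$ |
|---|---|---|
| Current iterate, horizon unknown | $\min\{\beta_1,\beta_2,\beta_3\}$ | $\alpha$ |
| Best weighted average, horizon unknown | $\min\{\beta_1,\beta_2\}$ | – |
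| Current iterate, horizon known | $\beta_1$ | $1/(2-h)$ |

3- We give the necessary and sufficient condition on the noise for (1) to be guaranteed (Theorem 4, Sec. 4).

4- We show that Polyak–Ruppert averaging with step sizes $t^{-a}$ is guaranteed to be efficient in mean square exactly when $p>2+1/(1-a)$ (Theorem 6, Sec. 5).

## 2 Convex Optimization with Local Curvature

Write $D_t=D(w_t)$, $Y_t=D_t^2$, $\zeta_t=\nabla f(w_*;\xi_t)$ and
$$S_{s,t}=\sum_{i=s}^{t-1}\eta_i .$$
Let $\mathbb E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$. The letters $c$ and $C$ denote positive constants that do not depend on time and may change from line to line.

All our upper bounds start from a scalar inequality, proved in Supplement A.

**Lemma 1.** *Let $\eta_t\le1/(2L)$ and $U_t=\eta_t(L+\|\zeta_t\|)$. Then $Y_{t+1}\le Y_t+X_t$ for a random variable $X_t$ with*
$$|X_t|\le2U_tD_t+2U_t^2,\qquad \mathbb E_tX_t\le-\mu\eta_t\min\{D_t^{2/h},D_t\}+2N\eta_t^2 .$$
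*Moreover,*
$$\eta_te_t\le y_t-y_{t+1}+2N\eta_t^2.\tag{2}$$

Inequality (2) is due to van Dijk et al. (2019).

Our lower bounds use one problem on the real line. With $k=2/h$, let
$$F(w)=\int_0^{|w|}\min\{s,1\}^{k-1}\,ds,\qquad f(w;\xi)=F(w)-\xi w,\tag{3}$$
where $\xi$ is symmetric and $0<\mathbb E\xi^2<\infty$. It satisfies our assumptions with $L=k-1$ and $\mu=1/k$. For $h=1$ it is the Huber function. Often we also require
$$\Pr(|\xi|\ge x)\ge c\,x^{-p}\quad\text{for all }x\ge1.\tag{4}$$
Student's distribution with $p$ degrees of freedom satisfies (4) and has $p$-tails.

## 3 Escape from the Curved Region

Far from $\mathcal W^*$, convexity guarantees only a constant slope. So between times $s$ and $T$, SGD is only sure to recover a distance of order $S_{s,T}$. A larger jump at time $s$ is still visible at time $T$. We measure the effect of such jumps by
$$J_t=\mathbb E[(Y_t-2)_+].$$

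**Theorem 1.** *Let the noise have $p$-tails and let $n>p$ be an integer. There are $\bar\eta\in(0,1/(2L)]$ and $C$, depending only on $L,\mu,\sigma,p,n$, such that every step size sequence with $\eta_t\le\bar\eta$ satisfies*
$$J_T\le C\,Y_0^n(1+S_{0,T})^{2-2n}+C\sum_{s<T}\frac{\eta_s^p}{(1+S_{s+1,T})^{p-2}} .$$

The proof, in Supplement B, uses a Lyapunov function whose scale is the distance that SGD can still recover before time $T$.

The quantity $J_t$ is the only correction that the recurrence of van Dijk et al. (2019, Lemma 6) needs. We use their linearization.

**Lemma 2.** *Let $\eta_t\le1/(2L)$, $\theta>0$ and $\gamma=2^{-1/h}\mu\eta_t\theta^{1-h}$. Then*
$$y_{t+1}\le(1-\gamma)y_t+\gamma(J_t+\theta^h)+2N\eta_t^2 .$$

*Proof.* We have $\min\{D_t^{2/h},D_t\}\ge(\min\{Y_t,2\}/2)^{1/h}$ and $\mathbb E\min\{Y_t,2\}=y_t-J_t$. Lemma 1 and Jensen's inequality give
$$y_{t+1}\le y_t-2^{-1/h}\mu\eta_t(y_t-J_t)^{1/h}+2N\eta_t^2.$$
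Now use $x^{1/h}\ge\theta^{1-h}(x-\theta^h)$, which holds for $x\ge0$. ∎

## 4 Expected Convergence Rate

Upper bounds in this section and the next are proved in Supplement C, and lower bounds in Supplement D. Let $\beta=\min\{\beta_1,\beta_2,\beta_3\}$.

**Theorem 2.** *Let the noise have $p$-tails. Let $\eta_t=c(t+\Delta)^{-a}$ with $c,\Delta>0$, $1/p\le a\le1/(2-h)$ and $a<1$. Put $\ell_t=\log t$ if $a=1/p$, and $\ell_t=1$ otherwise. Then*
$$y_t=O\big(t^{-ah}+\ell_t\,t^{-(1-a)(p-2)}\big),\qquad A_t=O\big(t^{-a}+\ell_t\,t^{-(1-a)(p-1)}\big).$$

Balancing the terms gives two choices of $a$.

- Taking $a=\alpha$ gives $A_t=O(t^{-\alpha})$.
- Taking for $a$ the point of $[1/p,\,1/(2-h)]$ nearest to $(p-2)/(p-2+h)$ gives $y_t=O(\ell_t\,t^{-\beta})$. The logarithm occurs only if $(p-1)(p-2)\le h$.

No step size sequence improves these exponents, even if it is non-monotone and tuned to the problem.

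**Theorem 3.** *Consider problem (3) with noise satisfying (4), from any $w_0$. No step size sequence gives $y_t=o(t^{-\beta})$, and none gives $A_t=O(t^{-\alpha'})$ with $\alpha'>\alpha$.*

Thus, as far as $A_t$ is concerned, $p$-tails cap the usable curvature at $(p-2)/(p-1)$.

Finite variance alone gives very little. The symmetric law with $\Pr(|\xi|\ge x)=(x\log(ex))^{-2}$ for $x\ge1$ has finite variance and satisfies (4) for every $p>2$. For this noise, no step size sequence gives $y_t$ a polynomial rate. Nor does any give $A_t$ an exponent above $1/2$, the exponent of plain convexity.

We can now say exactly when the bounded-iterates assumption can be dropped.

**Theorem 4.** *Consider the following condition. For $h<1$, the noise has $p$-tails with $p=(2-h)/(1-h)$. For $h=1$, $\mathbb Ee^{\lambda\|\zeta\|}<\infty$ for some $\lambda>0$.*

*(a) If the condition holds, then suitable step sizes of order $t^{-1/(2-h)}$ give (1).*

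*(b) If some step size sequence gives $y_t=O(t^{-h/(2-h)})$ on problem (3), then its noise satisfies the condition.*

In particular, the assumption is unnecessary for finite sums, where $\zeta$ is bounded. For $h=1/2$ the critical tail index is $3$.

As an example with $h=1$, take the Huber function and Student noise with three degrees of freedom. The usual step size $c/(t+\Delta)$ has $y_t\ge c'/\log t$, by Lemma 4 in Supplement D. The optimal rate is $t^{-1/2}$, and step sizes of order $t^{-1/2}$ attain it.

## 5 Averaging and Known Horizons

The exponent $\beta_3$ comes from a conflict. Undoing an early jump takes large steps, while an accurate current iterate takes small ones. The conflict disappears if we may report an earlier iterate. The exponent $\beta_2$ survives every such device, unless the steps may depend on the horizon.

**Theorem 5.** *(a) Consider problem (3) with noise satisfying (4). For every step size sequence there is $c>0$ such that $\mathbb E\hat w_T^2\ge cT^{-\beta_2}$ for every $T$ and every $\hat w_T=\sum_{t=1}^T\pi_tw_t$ with deterministic real weights summing to one.*

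*(b) Let the noise have $p$-tails and let $\varepsilon>0$. There are a step size sequence and deterministic times $\tau(T)\le T$ with $y_{\tau(T)}=O(T^{-\min\{\beta_1,\beta_2\}+\varepsilon})$.*

*(c) Let the noise have $p$-tails and let $1/(p-h)\le b<1/(2-h)$. For small $c$, the constant step size $cT^{-b}$ gives $y_T=O(T^{-bh})$ and $A_T=O(T^{-b})$.*

The exponents $\beta_1$ and $1/(2-h)$ are the minimax exponents for all stochastic gradient methods (Ramdas & Singh, 2013). Supplement D recalls the argument for our class. This completes the table in Sec. 1. For $h=1$, some weighted average reaches exponents arbitrarily close to $1$ if and only if $p\ge2+\sqrt2$.

The uniform average $\bar w_T=\frac1T\sum_{t=1}^Tw_t$ with the usual step sizes needs more. Write $\bar\zeta_T=\frac1T\sum_{t=1}^T\zeta_t$.

**Theorem 6.** *Suppose that $\nabla F(w)=H(w-w_*)+O(\|w-w_*\|^2)$ near $w_*$, with $H$ positive definite. Let $\eta_t=c(t+\Delta)^{-a}$ with $c,\Delta>0$ and $1/2<a<1$.*

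*(a) If the noise has $p$-tails with $p>2+1/(1-a)$, then*
$$\mathbb E\|\bar w_T-w_*+H^{-1}\bar\zeta_T\|^2=o(1/T).\tag{5}$$
*Consequently $T\,\mathbb E\|\bar w_T-w_*\|^2\to\mathbb E\|H^{-1}\zeta\|^2$.*

*(b) For problem (3) with $h=1$ and noise satisfying (4), we have $\mathbb E\bar w_T^2\ge c'T^{-(1-a)(p-2)}$. Moreover, (5) fails whenever $p\le2+1/(1-a)$.*

A fourth moment therefore does not suffice for any $a\in(1/2,1)$.

## 6 Conclusion

When curvature is only local, the optimal step size and the expected rate depend on the noise tail as well as on $h$. We have determined this dependence, and the exact condition under which the rates (1) hold.

Our lower bounds concern expectations and are driven by rare events. They do not apply to methods that project, clip, or adapt the step size to the data. Two small gaps remain: the logarithm in Theorem 2 when $(p-1)(p-2)\le h$, and the arbitrarily small losses in the exponent in Theorems 3 and 5. We have not treated objectives whose growth at infinity is known to lie strictly between linear and quadratic.

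---

# Supplementary Material

## A The One-Step Inequality

**Proof of Lemma 1.** Assumption 1 implies the standard co-coercivity inequality
$$\|\nabla f(w;\xi)-\nabla f(w';\xi)\|^2\le L\langle\nabla f(w;\xi)-\nabla f(w';\xi),w-w'\rangle .$$
For $w,w'\in\mathcal W^*$ the right side has mean zero. Hence $\zeta$ is almost surely the same for any two minimizers, and we may take $w_*$ to be the projection of $w_t$ onto $\mathcal W^*$.

Put $v=w_t-w_*$, $\eta=\eta_t$ and
$$\phi(s)=\langle\nabla f(w_*+sv;\xi_t)-\zeta_t,\,v\rangle,\qquad 0<s\le1 .$$
The function $\phi$ is nondecreasing and $0\le\phi(s)\le LsY_t$. By convexity of $F$,
$$\mathbb E_t\phi(s)\ge\big(F(w_*+sv)-F_{\min}\big)/s.\tag{6}$$
Co-coercivity gives $\|\nabla f(w_t;\xi_t)\|^2\le2L\phi(1)+2\|\zeta_t\|^2$. Since $\eta\le1/(2L)$,
$$Y_{t+1}\le\|v-\eta\nabla f(w_t;\xi_t)\|^2\le Y_t-\eta\phi(1)-2\eta\langle\zeta_t,v\rangle+2\eta^2\|\zeta_t\|^2 .$$
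Taking expectations and using (6) with $s=1$ proves (2).

Now let $s_0=1/\max\{1,D_t\}$ and
$$X_t=-\eta\phi(s_0)-2\eta\langle\zeta_t,v\rangle+2\eta^2\|\zeta_t\|^2 .$$
Then $Y_{t+1}\le Y_t+X_t$, because $\phi(s_0)\le\phi(1)$. The bound on $|X_t|$ follows from $\phi(s_0)\le LD_t$. Finally $D(w_*+s_0v)=\min\{D_t,1\}$, so (6) and Assumption 3 give the bound on $\mathbb E_tX_t$. ∎

## B The Escape Bound

For an integer $n\ge2$ and $R\ge1$ define
$$\Psi_R(z)=\int_0^{z_+}\min\{s/R^2,1\}^{n-1}\,ds .$$
This function is convex and nondecreasing. For $z\ge0$ and $\lambda\ge1$,
$$\Psi_R(z)\le\min\{z,z^nR^{2-2n}\},\quad z\Psi_R'(z)\le n\Psi_R(z),\quad \Psi_R(\lambda z)\le\lambda^n\Psi_R(z).\tag{7}$$
There is a constant $C_n\ge2$ such that, for $z>0$ and all real $x$,
$$\Psi_R(z+x)\le\Psi_R(z)+\Psi_R'(z)\Big(x+C_n\min\Big\{\frac{x^2}z,|x|\Big\}\Big)+3^n\Psi_R(x)\mathbf 1\{x>z/2\}.\tag{8}$$
For $|x|\le z/2$ this is Taylor's formula, since $\Psi_R''(s)\le(n-1)\Psi_R'(s)/s\le C_n\Psi_R'(z)/z$ almost everywhere on $[z/2,3z/2]$. For $|x|>z/2$ the bracket is nonnegative, and the left side is at most $\Psi_R(z)$ if $x<0$ and at most $\Psi_R(3x)$ if $x>0$.

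**Proof of Theorem 1.**

*Step 1: drift at a fixed scale.* Drop the index $t$ and put $z=Y-1$. We claim that
$$\mathbb E_t\Psi_R(z+X)+\tfrac\mu2\eta D\,\Psi_R'(z)\le\Psi_R(z)+C\,\mathbb E_t\Psi_R(U+U^2).\tag{9}$$
Let $K\ge 2L$ be a large constant and $\bar\eta=1/K$.

Suppose first that $z>K\eta$, so that $D\ge1$. Since $|X|\le4U\max\{D,U\}$, we have $\min\{X^2/z,|X|\}\le16U^2Y/z$. Also $\eta Y/z=\eta+\eta/z\le2/K$. By Lemma 1, the bracket in (8) has conditional mean at most
$$-\mu\eta D+C'\eta/K,$$
where $C'$ does not depend on $K$. Fix $K$ so that this is at most $-\mu\eta D/2$.

On the event $X>z/2$ we have $D\le1+\sqrt{2X}$, and hence
$$X\le2U+2U\sqrt{2X}+2U^2\le2U+6U^2+X/2 .$$
So $X\le12(U+U^2)$ on this event, and (9) follows from (7) and (8).

Suppose next that $z\le K\eta$. Then $D\le\sqrt2$. Since $\eta\le U/L$, we get $z+X\le C(U+U^2)$. By (7), $\eta\Psi_R'(z)\le\eta\Psi_R'(K\eta)\le C\Psi_R(U)$. So (9) holds again.

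*Step 2: the cost of a jump.* Let $g(x)=x^2\min\{x/R,1\}^{n-2}$. Applying (7) separately for $U\le1$, $1<U\le R$ and $U>R$ gives $\Psi_R(U+U^2)\le2^ng(U)$. Since $\Pr(U>x)\le C(\eta/x)^p$ and $2<p<n$,
$$\mathbb E g(U)\le C\eta^p\Big(R^{2-n}\int_0^Rx^{n-1-p}dx+\int_R^\infty x^{1-p}dx\Big)\le C\eta^pR^{2-p}.\tag{10}$$

*Step 3: shrinking the scale.* For $z\ge0$,
$$-\partial_R\Psi_R(z)=\frac{2(n-1)}{nR}\min\{z,R^2\}\,\Psi_R'(z)\le2\sqrt z\,\Psi_R'(z),$$
and $\Psi_R'(z)$ is nonincreasing in $R$. Put $R_t=1+\frac\mu4S_{t,T}$. With $z=Y_t-1$ it follows that
$$\Psi_{R_{t+1}}(z)\le\Psi_{R_t}(z)+\tfrac\mu2\eta_tD_t\,\Psi_{R_{t+1}}'(z),$$
which is trivial if $z<0$. Combine this with (9) and (10) at $R=R_{t+1}$ to get
$$\mathbb E\Psi_{R_{t+1}}(Y_{t+1}-1)\le\mathbb E\Psi_{R_t}(Y_t-1)+C\eta_t^pR_{t+1}^{2-p}.\tag{11}$$
Sum over $t<T$. The theorem follows from $R_T=1$, $\Psi_1(Y_T-1)\ge(Y_T-2)_+$ and $\Psi_{R_0}(Y_0-1)\le Y_0^nR_0^{2-2n}$. ∎

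## C Proofs of the Upper Bounds

We use a form of the lemma of Chung (1954).

**Lemma 3.** *Let $u_t\ge0$ and $b_t>0$. Suppose that for all large $t$ we have $0\le\gamma_t\le1$, $u_{t+1}\le(1-\gamma_t)u_t+\gamma_tb_t$ and $b_{t+1}\ge(1-\gamma_t/2)b_t$. Then $u_t=O(b_t)$.*

*Proof.* If $u_t\le Kb_t$ with $K\ge2$, then $u_{t+1}\le K(1-\gamma_t/2)b_t\le Kb_{t+1}$. ∎

For nonincreasing step sizes with $\eta_t\le1/(2L)$, summing (2) gives
$$A_t\le\frac{y_{t+1}+2Nt\eta_t^2}{t\,\eta_{2t}}.\tag{12}$$

**Proof of Theorem 2.** Put $\kappa=(1-a)(p-2)$. We first show that
$$J_T=O(\ell_TT^{-\kappa}+T^{-2a}\log T).\tag{13}$$
Fix $t_0$ with $\eta_{t_0}\le\bar\eta$, and sum (11) over $t_0\le t<T$. There are three contributions.

- *The initial term.* Since $D_{t+1}\le(1+L\eta_t)D_t+\eta_t\|\zeta_t\|$, we have $\Pr(D_{t_0}>x)\le Cx^{-p}$. As in (10), the initial term is at most $\mathbb Eg(D_{t_0})\le CR_{t_0}^{2-p}=O(T^{-\kappa})$.
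- *Times $s\le T/2$.* Here $S_{s+1,T}\ge c'T^{1-a}$, and $\sum_{s\le T}\eta_s^p=O(\ell_T)$. These times contribute $O(\ell_TT^{-\kappa})$.
- *Times $s>T/2$.* Here $\eta_s$ is of order $T^{-a}$, so these times contribute at most
$$CT^{-ap}\Big(1+T^a\int_0^{T^{1-a}}(1+x)^{2-p}dx\Big).$$
This is $O(T^{-2a}\log T)$ if $p\ge3$, and $O(T^{1-ap-\kappa})=O(T^{-\kappa})$ if $p<3$.

This proves (13). Now apply Lemma 2 with $\theta=K\eta_t$. We obtain the recurrence of Lemma 3 for $y_t$, with
$$\gamma_t=2^{-1/h}\mu K^{1-h}\eta_t^{2-h},\qquad b_t=C_K(t^{-ah}+\ell_tt^{-\kappa}).$$
We have $\gamma_t\to0$ and $b_{t+1}/b_t\ge1-p/t$, so it suffices that $t\gamma_t\ge2p$ for large $t$. This is automatic if $a<1/(2-h)$. If $a=1/(2-h)$, then $h<1$ and we choose $K$ large. Hence $y_t=O(b_t)$.

The bound on $A_t$ follows from (12), since $a-1-ah\le-a$. ∎

**Proof of Theorem 4(a).** For $h<1$, apply Theorem 2 with $a=1/(2-h)$. Then $ap>1$, $(1-a)(p-2)=ah$ and $(1-a)(p-1)=a$.

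For $h=1$, let $V(y)=\cosh\sqrt y-1$. Its power series shows that $V$ and $V''$ are increasing on $[0,\infty)$, that $V(y)\ge y/2$, and that $yV''(y)\le\frac14\cosh\sqrt y$.

Both $Y$ and $Y+X$ lie in $[0,(D+2U)^2]$, and $|X|\le2U(D+2U)$. Taylor's formula therefore gives
$$V(Y+X)\le V(Y)+V'(Y)X+\tfrac12U^2e^{2U}\cosh D .$$
Here $V'(Y)=\sinh D/(2D)\le\frac12\cosh D$. Also $V'(Y)\min\{D^2,D\}\ge V(Y)/2$, because $\tanh(D/2)\le\min\{D,1\}$. For $\eta\le\lambda/4$ we have $\mathbb E[U^2e^{2U}]\le C\eta^2$.

By Lemma 1, $u_t=\mathbb EV(Y_t)$ satisfies
$$u_{t+1}\le(1-\mu\eta_t/2)u_t+C\eta_t^2(u_t+1)\le(1-\mu\eta_t/4)u_t+C\eta_t^2$$
whenever $\eta_t\le c$, for a small constant $c$. Take $\eta_t=\min\{c,8/(\mu(t+1))\}$. Lemma 3 with $\gamma_t=2/(t+1)$ and $b_t=C/t$ gives $y_t\le2u_t=O(1/t)$. Then (12) gives $A_t=O(1/t)$. ∎

**Proof of Theorem 5(b) and (c).** Fix $b$ with $1/(p-h)\le b<1/(2-h)$, so that $1-bp\le-bh$. Choose an integer $n>p$ with $(1-b)(2n-2)\ge1$, and let $c\le\bar\eta$.

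Let $m$ be large. Suppose that $\eta_t=cm^{-b}$ and $J_t\le\bar J$ on an interval of times starting at $t_0$. Apply Lemma 2 with $\theta=\eta_t$ and use $y_{t_0}\le\bar J+2$. Up to the end of the interval,
$$y_t\le\bar J+Cm^{-bh}+2\exp\big(-c'(t-t_0)m^{-b(2-h)}\big).\tag{14}$$
The last term is $O(m^{-bh})$ once $t-t_0\ge m/3$.

For (c), Theorem 1 gives $J_t=O(T^{-1}+T^{1-bp})=O(T^{-bh})$ for $T/2\le t\le2T$. Now apply (14) with $m=T$, and then (12).

For (b), fix an integer $M$ and let
$$a_i=\frac1p+\frac{\min\{i,M\}}M\Big(b-\frac1p\Big),\qquad i=0,\dots,M+1 .$$
The schedule consists of epochs $j=1,2,\dots$. Epoch $j$ has $M+2$ stages, and stage $i$ takes $m=2^j$ steps of size $cm^{-a_i}$. For a time $t$ in the last stage, we bound the terms of Theorem 1.

- The earlier epochs have $\sum\eta_s^p=O(\log m)$ and are followed by all of stage $0$. Together with the initial term they contribute $O(m^{-\beta_2}\log m)$.
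- A stage $i<M$ is followed by all of stage $i+1$. It contributes $O(m^{1-pa_i-(1-a_{i+1})(p-2)})$. The exponent is at most $3-p-2a_i+p/M\le-\beta_2+p/M$.
- The last two stages contribute $O(m^{1-bp})=O(m^{-bh})$.

By (14), the iterate at the end of the epoch has $y_t=O(m^{-\beta_2+p/M}+m^{-bh})$. Let $\tau(T)$ be the end of the last epoch completed by time $T$. Its value of $m$ is of order $T$. Taking $M$ large and $b$ close to $1/(2-h)$ proves (b). ∎

**Proof of Theorem 6(a).** The hypothesis implies $\mathcal W^*=\{w_*\}$ and Assumption 3 with $h=1$. We have $\kappa=(1-a)(p-2)>1$ and $p>4$. Theorem 2 gives $y_t=O(t^{-a})$.

Let $\Psi$ be $\Psi_1$ with $n=2$, so that $\Psi'(Y)=\min\{Y,1\}$. Put $u_t=\mathbb E\Psi(Y_t)$. We apply (8) with $z=Y$; when $Y=0$ only its last term is needed. As in Supplement B, $\min\{X^2/Y,|X|\}\le16U^2$, and $X>Y/2$ implies $X\le12U^2$. Moreover,
$$\Psi'(Y)\min\{Y,D\}\ge\min\{Y,1\}^2\ge\tfrac12\big(\Psi(Y)-(Y-2)_+\big).$$
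Hence, for large $t$,
$$u_{t+1}\le(1-\mu\eta_t/2)u_t+C\eta_t(J_t+\eta_ty_t+\eta_t^3).$$
By (13) and Lemma 3, $u_t=O(t^{-\lambda})$ for some $\lambda>1$.

We finish with the decomposition of Polyak & Juditsky (1992). Put $x_t=w_t-w_*$, $r_t=\nabla F(w_t)-Hx_t$ and $m_t=\nabla f(w_t;\xi_t)-\zeta_t-\nabla F(w_t)$. Then
$$\sum_{t=1}^T(Hx_t+\zeta_t)=\sum_{t=1}^T\frac{x_t-x_{t+1}}{\eta_t}-\sum_{t=1}^Tm_t-\sum_{t=1}^Tr_t .$$
Each sum on the right has $L^2$ norm $o(\sqrt T)$.

- Summation by parts and $y_t=O(t^{-a})$ bound the first by $O(T^{a/2})$.
- The $m_t$ are martingale differences with $\mathbb E\|m_t\|^2\le L^2y_t$. So the second is $O(T^{(1-a)/2})$.
- The hypothesis and smoothness give $\|r_t\|^2\le C\min\{Y_t^2,Y_t\}\le2C\Psi(Y_t)$. So the third is $O(\sum_{t\le T}t^{-\lambda/2})=o(\sqrt T)$.

This proves (5). ∎

## D Proofs of the Lower Bounds

This section concerns problem (3), where $w_{t+1}=w_t-\eta_tF'(w_t)+\eta_t\xi_t$. We use
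$$|F'|\le1,\qquad F(w)\ge\min\{|w|^k,|w|\}/k,\qquad F(w)\ge|w|-1 .$$
Lemma 4 shows that a fast rate needs a large total step size. Lemmas 5 and 6 show that it also needs a small one.

### D.1 One large gradient

Let $\hat w=\sum_{t=1}^T\pi_tw_t$ with $\sum_t\pi_t=1$. Put $q_s=\eta_s\sum_{t>s}\pi_t$ for $0\le s<T$, and $B=1+|w_0|+\|q\|_1$. Note that $q_0=\eta_0$. If the weights are nonnegative, then $\|q\|_1\le S_{0,T}$.

**Lemma 4.** *For $x\ge B$, we have $\Pr(|\hat w|\ge x)\ge\frac12\Pr(\max_s|q_s\xi_s|\ge2x)$. Under (4),*
$$\Pr(|\hat w|\ge B)\ge c\,\|q\|_p^p\,B^{-p}\ge c\,\eta_0^pB^{-p}.$$

*Proof.* We have $\hat w=w_0+\sum_sq_s(\xi_s-F'(w_s))$, so $|\hat w|\ge|\sum_sq_s\xi_s|-B$. Condition on all the $|\xi_s|$. By symmetry, with probability at least $1/2$ the sum of the other terms does not oppose the sign of the largest term. This proves the first claim.

Under (4), the independent events $\{|q_s\xi_s|\ge2B\}$ have probabilities summing to at least $\Sigma=c\|q\|_p^p(2B)^{-p}\le1$. Their union has probability at least $1-e^{-\Sigma}\ge\Sigma/2$. ∎

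### D.2 The noise floor

**Lemma 5.** *There are $c_0>0$ and $c_1\in(0,1]$, depending only on $h$ and the law of $\xi$, with the following property. If $0<\rho\le1/L$ and $s<T$ satisfy*
$$\sum_{i=s}^{T-1}\eta_i^2\ge\rho^2\qquad\text{and}\qquad S_{s+1,T}\le c_0\rho^{2-k},$$
*then $\Pr(|w_T|\ge c_1\rho)\ge c_1$.*

*Proof.* Increase $s$ as far as the first condition allows. Then $\eta_i<\rho\le1/L$ for $s<i<T$, so the maps $w\mapsto w-\eta_iF'(w)$ are nondecreasing. Put $b_i=\eta_i$ for these $i$, and choose $b_s\in(0,\eta_s]$ so that $\sum_ib_i^2=\rho^2$. Let $M_t=\sum_{i=s}^{t-1}b_i\xi_i$.

Conditioning on the signs and using Jensen's and Khintchine's inequalities gives $\mathbb E|M_T|\ge\rho\,\mathbb E|\xi|/\sqrt3$. Also $\mathbb EM_T^2=N\rho^2$. By the Paley–Zygmund inequality and symmetry, $\Pr(M_T\ge2c_1\rho)\ge4c_1$ for a suitable $c_1$.

Flipping a negative $\xi_s$ increases $M_T$, so also requiring $\xi_s\ge0$ at most halves this probability. By Kolmogorov's inequality with $K=\sqrt{N/c_1}$, the event
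$$G=\{\xi_s\ge0,\ M_T\ge2c_1\rho,\ \max_{t\le T}M_t\le K\rho\}$$
has probability at least $c_1$.

Condition on $w_s$. By symmetry we may assume $w_s-\eta_sF'(w_s)\ge0$. We claim that on $G$,
$$w_t\ge M_t-S_{s+1,t}(K\rho)^{k-1}\qquad(s<t\le T).$$
This is clear for $t=s+1$. The induction step uses monotonicity of the update map and the bound $F'(x)\le(K\rho)^{k-1}$ for $x\le K\rho$. With $c_0=c_1K^{1-k}$ we get $w_T\ge c_1\rho$ on $G$. ∎

**Lemma 6.** *(i) If $y_t=O(t^{-\gamma})$ with $0<\gamma\le\beta_1$, then $S_{T,2T}=O(T^{1-\gamma/h})$.*

*(ii) If $A_t=O(t^{-\gamma})$ with $0<\gamma\le1/(2-h)$, then $S_{T,2T}=O(T^{1-\gamma}\log^2T)$.*

*Proof.* Let $T$ be large, $I=\{T,\dots,2T-1\}$ and $S=S_{T,2T}$. For $\rho\le1/L$, call $t\in I$ *$\rho$-quiet* if $\Pr(|w_{t+1}|\ge c_1\rho)<c_1$.

Group the times in $I$ by the integer part of $S_{T,t+1}/(c_0\rho^{2-k})$. If $s\le t$ lie in one group and $t$ is $\rho$-quiet, then Lemma 5 forces $\sum_{i=s}^t\eta_i^2<\rho^2$. There are at most $1+S\rho^{k-2}/c_0$ groups. By Cauchy–Schwarz, every set $\mathcal Q$ of $\rho$-quiet times satisfies
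$$\Big(\sum_{t\in\mathcal Q}\eta_t\Big)^2\le|\mathcal Q|\,(\rho^2+\rho^kS/c_0).\tag{15}$$

(i) By Markov's inequality, all of $I$ is $\rho$-quiet for $\rho^2=CT^{-\gamma}$. So (15) gives $S=O(T^{(1-\gamma)/2}+T^{1-\gamma/h})$. The second term dominates because $\gamma\le\beta_1$.

(ii) Put $W=T^{1-\gamma}$, so that $\sum_{t\in I}e_{t+1}=O(W)$. Let $\rho_j=2^{-j}/L$, and let $m=O(\log T)$ be the least $j\ge0$ with $\rho_j^k\le T^{-\gamma}$. A time that is not $\rho_j$-quiet has $e_{t+1}\ge c\rho_j^k$. There are therefore $O(W\rho_j^{-k})$ such times.

Let $\mathcal Q_j$ contain the times for which $j$ is the largest index in $\{0,\dots,m\}$ such that the time is $\rho_j$-quiet. Then $|\mathcal Q_j|=O(W\rho_j^{-k})$; for $j=m$ this follows from $|\mathcal Q_m|\le T$. Also $\rho_j^{2-k}=O(T^{\gamma(1-h)})=O(W)$. By (15), the steps in each $\mathcal Q_j$ sum to $O(\sqrt{W(W+S)})$.

The remaining times are not $\rho_0$-quiet, so there are $O(W)$ of them. By symmetry of $\xi_t$,
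$$\eta_t\,\mathbb E|\xi|\le\mathbb E|w_{t+1}|\le1+e_{t+1},$$
so their steps sum to $O(W)$. Altogether $S\le C\sqrt{W(W+S)}\,\log T$, which gives $S=O(W\log^2T)$. ∎

### D.3 The theorems

**Proof of Theorem 5(a).** Since $\|q\|_1\ge\eta_0$, we have $B\le C\|q\|_1$. By Hölder's inequality,
$$\|q\|_p^p\ge c\max\{1,T^{1-p}B^p\}\ge c\,(T^{1-p}B^p)^{(p-2)/p}=c\,T^{-\beta_2}B^{p-2}.$$
Lemma 4 gives $\mathbb E\hat w^2\ge c\|q\|_p^pB^{2-p}\ge cT^{-\beta_2}$. ∎

**Proof of Theorem 3.** For large $T$ define $\rho$ by $T\rho^{2k-2}=c_0^2$. Let $s\ge0$ be the least index with $S_{s+1,T}\le c_0\rho^{2-k}$. If $s=0$, then $\eta_0^2\ge\rho^2$. Otherwise $\sum_{i=s}^{T-1}\eta_i^2\ge S_{s,T}^2/T\ge\rho^2$. In both cases Lemma 5 applies and gives
$$y_T\ge cT^{-\beta_1},\qquad e_T\ge cT^{-1/(2-h)}.\tag{16}$$

By (16) and Theorem 5(a), the claim about $y_t$ holds if $\beta\in\{\beta_1,\beta_2\}$. Suppose that $\beta=\beta_3$ and $y_t=o(t^{-\beta})$. Since $\beta_3<h$, summing Lemma 6(i) over dyadic intervals gives $S_{0,T}=O(T^{1-\beta_3/h})$. Lemma 4 with $\hat w=w_T$ now yields
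$$y_T\ge cT^{-(1-\beta_3/h)(p-2)}=cT^{-\beta_3},$$
a contradiction.

Suppose that $A_t=O(t^{-\alpha'})$ with $\alpha'>\alpha$. We may assume $\alpha'<1$. By (16), $\alpha'\le1/(2-h)$, so $\alpha=1-1/p$. Lemma 6(ii) gives $S_{0,2T}=O(T^{1-\alpha'}\log^2T)$. By Lemma 4,
$$A_T\ge c\,(T^{1-\alpha'}\log^2T)^{1-p}.$$
Hence $\alpha'\le(1-\alpha')(p-1)$. This says $\alpha'\le1-1/p$, a contradiction. ∎

**Proof of Theorem 4(b).** By Lemma 6(i), $1+|w_0|+S_{0,T}\le x_T$ for large $T$, where $x_T=CT^{(1-h)/(2-h)}$ if $h<1$ and $x_T=C\log T$ if $h=1$. Lemma 4 and Markov's inequality give
$$\Pr(\eta_0|\xi|\ge2x_T)\le2y_T/x_T^2=O(T^{-h/(2-h)}x_T^{-2}).$$
For $h<1$ the right side is $O(x_T^{-(2-h)/(1-h)})$. For $h=1$ it is $O(e^{-x_T/C})$. The increments $x_{T+1}-x_T$ are bounded, so these tail bounds extend to all large $x$. ∎

**Proof of Theorem 6(b).** For $\hat w=\bar w_T$ we have $1\le B\le CT^{1-a}$. Lemma 4 gives
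$$\mathbb E[\bar w_T^2\,\mathbf 1\{|\bar w_T|\ge1\}]\ge c'T^{-(1-a)(p-2)} .$$
The variables $T\bar\zeta_T^2$ are uniformly integrable, by the central limit theorem and because their mean is $N$. If (5) held, $T\bar w_T^2$ would be uniformly integrable too, and the left side would be $o(1/T)$. This is impossible when $(1-a)(p-2)\le1$. ∎

**The minimax exponents.** We recall the standard two-point argument. For large $T$ let $\rho^{k-1}=T^{-1/2}$, and consider $F_\pm(w)=F(w)\mp\rho^{k-1}w$ with standard Gaussian gradient noise. The minimizers are $\pm\rho$. On $[-1,1]$ we have $|F_\pm'(w)|\ge2^{2-k}|w\mp\rho|^{k-1}$, so Assumption 3 holds with $\mu$ independent of $T$.

Over $T$ gradient queries, the two problems produce laws at Kullback–Leibler divergence $2$. Hence, on one of them, any output is at distance at least $\rho$ from the minimizer with probability at least $e^{-2}/4$. Finally, $\rho^2=T^{-\beta_1}$ and $\rho^k=T^{-1/(2-h)}$.

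## E Related Works

**Local strong convexity.** For step sizes $t^{-a}$, Godichon-Baggioni (2016, Remark 4.2) obtains $y_t=O(t^{-a})$ from $2q$ moments, where $q\ge5$ is an integer and $1/2<a<q/(q+3)$. At $a=2/3$ this requires fourteen moments. By Theorem 2 and Lemma 4, the sharp condition in our setting is $p\ge(2-a)/(1-a)$, which is $p\ge4$ at $a=2/3$.

Gadat & Panloup (2017) prove mean-square efficiency of averaging with an explicit second-order term. For objectives of linear growth they assume exponential moments. Theorem 6 obtains the leading term under a sharp polynomial condition, which is $p>6$ at their preferred $a=3/4$.

These two works do not require the sampled functions to be convex, and the second also allows some non-convex $F$. Our proofs of Theorems 1 and 2 and of (5) apply unchanged when $F$ is convex and smooth and the gradient errors $\zeta_t$ are martingale differences with uniform conditional $p$-tails. One takes $F(w)+\langle\zeta_t,w\rangle$ as the sampled function.

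Godichon-Baggioni (2021) also gives mean-square bounds without strong convexity or bounded gradients. We have not checked its hypotheses against problem (3). By Theorem 6(b), an $O(1/t)$ bound for the uniform average with $a>1/2$ needs more than local strong convexity and four moments.

**Heavy tails and horizons.** The exponent $1-1/p$ is familiar for plain convex problems with $p\le2$; see Fatkhullin et al. (2025). Here it appears with finite variance and in spite of curvature. Peng et al. (2026) find a polynomial cost of an unknown horizon for clipped SGD, for guarantees that hold at all times simultaneously. Ou et al. (2026) prove almost sure lower bounds by setting flat regions against rare shocks. Our gaps concern the expected error at each single time. Fatkhullin et al. (2022) prove optimality over all step sizes for the recurrence that arises from a global Kurdyka–Łojasiewicz inequality.

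**Techniques.** Moment bounds for processes with constant negative drift are classical. See Hajek (1982) for exponential moments, whose method we follow in Theorem 4(a) for $h=1$, and Pemantle & Rosenthal (1999) for polynomial moments. Time-dependent Lyapunov functions are standard in the theory of subgeometric ergodicity (Douc et al., 2004). Lemma 4 is an instance of the single-big-jump principle for heavy-tailed sums. The schedule in Theorem 5(b) is a form of the warm restarts of Loshchilov & Hutter (2017).
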